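# An exactly unbiased SCORE for keep-or-kill rules, and the critical exponent 1 − 1/P

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard thresholding has no unbiased risk estimator. We ask whether another deterministic rule that keeps or kills each of $P$ noisy coordinates can have one. The answer depends on the volume of data for which a perturbation of size $\delta$ changes the selected set. If this volume is locally $o(\delta^{1-1/P})$, the only rule with bounded risk and an unbiased risk estimator is the identity. For every $P\ge2$, we construct rules with volume $O(\delta^{1-1/P})$ that are arbitrarily close to hard thresholding, uniformly in the signal, and for which a variant of the SCORE of Deledalle, Peyré and Fadili is exactly unbiased.

## I. Introduction

Let $Y=x_0+W$, where $x_0\in\mathbb R^P$ is unknown and $W\sim\mathcal N(0,\mathrm{Id}_P)$. A known noise level can always be rescaled to one. An estimator $y\mapsto x(y)$ has risk and degrees of freedom (DOF)
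$$R\{x\}(x_0)=\mathbb E\|x(Y)-x_0\|^2,\qquad \mathrm{df}\{x\}(x_0)=\mathbb E\langle W,x(Y)\rangle .$$
We call a statistic unbiased if it is integrable and has the required mean for every $x_0$. The criterion
$$\|y-x(y)\|^2-P+2d(y)\tag{1}$$
is unbiased for the risk exactly when $d$ is unbiased for the DOF. For Lipschitz $x$, Stein's lemma [1] supplies $d=\operatorname{div}x$.

Hard thresholding, $\mathrm{HT}_\lambda(y)_i=y_iI(|y_i|\ge\lambda)$, admits no such $d$. Deledalle, Peyré and Fadili [2] therefore inserted in (1) the formula
$$\#\{|y|>\lambda\}+\lambda\sqrt{1+h^2}\,\sum_{i=1}^P\big[\varphi_h(y_i+\lambda)+\varphi_h(y_i-\lambda)\big],\tag{2}$$
where $\varphi_h$ is the $\mathcal N(0,h^2)$ density. The resulting SCORE is biased but consistent. Later work on discontinuous rules reduces the bias with a sinc kernel [3], or is unbiased at an inflated noise level [4]. For piecewise Lipschitz estimators with boundaries of locally finite area, Mikkelsen and Hansen [5] express the contribution of the jumps as a surface integral. For hard thresholding, this contribution is the search DOF of Tibshirani [6].

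We ask whether the bias can be removed by moving the selection regions. A *keep-or-kill rule* is a Borel map $a:\mathbb R^P\to\{0,1\}^P$. Its estimator and model size are
$$x_a(y)_i=a_i(y)\,y_i,\qquad N_a(y)=\sum_i a_i(y).$$
**Which keep-or-kill rules have an unbiased risk estimator?**

Discontinuity alone does not decide this. If no $a_i$ depends on its own coordinate $y_i$, then $d=N_a$ is unbiased, and (1) is Mallows' $C_p$. We show that among rules of bounded risk, the obstruction is regularity of the selection regions, and we determine its exact order.

## II. An exactly unbiased SCORE

Put $\Omega=(\mathbb R\setminus\{0\})^P$ and $s=1-1/P$. For a Borel map $S$ on $\mathbb R^P$ with finitely many values and a compact $K\subset\Omega$, define
$$\omega_K(\delta)=\sup_{\|v\|_\infty\le\delta}\operatorname{vol}\{y\in K:\ S(y+v)\ne S(y)\}.$$
We call $S$ *subcritical* if $\liminf_{\delta\to0}\delta^{-s}\omega_K(\delta)=0$ for every such $K$. Regions of locally finite perimeter give $\omega_K(\delta)=O(\delta)$, hence a subcritical map. When $P=1$, every $S$ is subcritical.

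**Theorem 1.**

1. *Let $x(y)=F_{S(y)}(y)$, where the finitely many maps $F_v:\mathbb R^P\to\mathbb R^P$ are locally Lipschitz with polynomial growth, and $S$ is subcritical. If $d$ is unbiased for $\mathrm{df}\{x\}$, then $d=\operatorname{div}F_v$ almost everywhere on $\{S=v\}$.*
2. *Let $a$ be a keep-or-kill rule with $R\{x_a\}(x_0)\le C(1+\|x_0\|^{2-\eta})$ for some $\eta\in(0,2]$. Unless $x_a(y)=y$ almost everywhere, there is an $x_0$ with $\mathrm{df}\{x_a\}(x_0)>\mathbb E N_a(Y)$.*

*In particular, the identity is the only subcritical keep-or-kill estimator that satisfies this risk bound and has an unbiased risk estimator.*

Statement 2 assumes no regularity. The value $\eta=0$ must be excluded, as $x_a=0$ shows.

For the converse, we use the coordinates $u_i=\log|y_i|$ in each orthant. A *cell* is a subset of an orthant that is a compact axis-parallel cube in these coordinates.

**Theorem 2.** *Let $P\ge2$. Let $\pi:\Omega\to(0,1)^P$ be $C^1$, with $y_i\partial_i\pi_i\ge0$ for each $i$ and with $g=\sum_iy_i\partial_i\pi_i$ polynomially bounded. Fix a locally finite tiling of $\Omega$ by cells. There is a keep-or-kill rule $a$ such that:*

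1. *$N_a+g$ is unbiased for $\mathrm{df}\{x_a\}$;*
2. *$\int_Q(a-\pi)\,du=0$ for every cell $Q$ of the tiling;*
3. *$\omega_K(\delta)=O(\delta^{1-1/P})$ for $S=a$ and every compact $K\subset\Omega$.*

Here $\pi_i$ plays the role of a probability of keeping coordinate $i$, but $a$ uses no randomization. Taking $\pi_i(y)=\Pr(|\lambda+h\zeta|\le|y_i|)$ with $\zeta\sim\mathcal N(0,1)$ gives the following.

**Corollary.** *Let $P\ge2$, $\lambda>0$ and $0<h\le1$. There is a keep-or-kill rule $a$, with $\omega_K(\delta)=O(\delta^{1-1/P})$ for every compact $K\subset\Omega$, such that*
$$\mathrm{SCORE}^\star(y)=\|y-x_a(y)\|^2-P+2N_a(y)+2\sum_{i=1}^P|y_i|\big[\varphi_h(y_i+\lambda)+\varphi_h(y_i-\lambda)\big]$$
*is exactly unbiased for $R\{x_a\}$. Moreover, for all $x_0$ and with $C$ depending only on $\lambda$:*

1. $|R\{x_a\}(x_0)-R\{\mathrm{HT}_\lambda\}(x_0)|\le CPh^2$;
2. $\mathbb E\,\#\{i:\ x_a(Y)_i\ne\mathrm{HT}_\lambda(Y)_i\}\le CPh$;
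3. $P^{-1}\,\mathbb E|\mathrm{SCORE}^\star(Y)-R\{x_a\}(x_0)|\le C\big(h+(Ph)^{-1/2}\big)$.

By statement 1 these rules have bounded risk. The threshold in Theorem 1 is therefore exact, with no logarithmic gap. By statement 3, $\mathrm{SCORE}^\star$ is consistent under the conditions $h\to0$ and $Ph\to\infty$ of [2].

Theorem 1.1 is a locality property of the divergence. Under the assumptions of [5], it follows from their formula and Lemma 1 below. For continuous planar fields, Alberti, Massaccesi and Merlo [7] found that locality on a set is governed by the fractional Sobolev exponent $1/2$ of its indicator, which anticipates our exponent for $P=2$. The value $1-1/P$ is also the critical exponent of branched transport [8].

Our construction is in the spirit of convex integration, which was used in [9] to break the chain rule for the divergence. We obtain regularity by balancing $L^1$ and BV bounds, as in [10]. Reaching the endpoint with values in $\{0,1\}^P$ rests on rounding and repairing lattice flows.

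## III. Examples and conclusions

Theorem 1 shows that the usual data-driven thresholds cannot restore unbiasedness. By o-minimality [11], a region defined by finitely many inequalities between expressions built from polynomials and exponentials meets axis-parallel lines in a bounded number of intervals. It thus has locally finite perimeter. Consequently, hard thresholding tuned by SCORE over a finite positive grid has no unbiased risk estimator. Neither do block hard thresholding and false discovery rate hard thresholding. All three have bounded risk, because $x(y)-y$ is bounded.

Theorem 2 is not limited to separable rules. Suppose each component $b_i$ of a keep-or-kill rule is nondecreasing in $|y_i|$, and takes both values on sets of positive volume in every orthant. The theorem then applies to $\pi(y)=\mathbb E\,b(e^{h\zeta_1}y_1,\dots,e^{h\zeta_P}y_P)$, with independent standard normal $\zeta_i$.

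These are existence results. Our rules are limits of computations on $P$-dimensional lattices, and we do not propose them as practical denoisers. Their unbiasedness holds for fixed $\lambda$. We do not know whether Theorems 1.2 and 2 extend to subset regression with a correlated design.

## IV. Proof

We begin with a standard converse to Stein's lemma. Write $\varphi$ for the standard normal density in any dimension.

**Lemma 1.** *Let $x$ be Borel with polynomial growth, and let $\mathbb E|d(Y)|<\infty$ for all $x_0$. Then $d$ is unbiased for $\mathrm{df}\{x\}$ if and only if $\operatorname{div}x=d$ in the sense of distributions.*

*Proof.* Unbiasedness reads $\int(d-\langle y-\theta,x\rangle)e^{\langle\theta,y\rangle}\varphi\,dy=0$ for all real $\theta$. The left side is entire in $\theta$. Taking $\theta$ imaginary shows that
$$(d-\langle y,x\rangle)\varphi-\operatorname{div}(\varphi x)=\varphi\,(d-\operatorname{div}x)$$
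has zero Fourier transform. Conversely, test $\operatorname{div}x=d$ against cutoffs of $\varphi(\cdot-x_0)$. ∎

### Proof of Theorem 1

*Statement 1.* If $P=1$, Lemma 1 makes $x$ almost everywhere equal to a locally absolutely continuous function with derivative $d$. Two such functions have the same derivative almost everywhere on the set where they agree, which proves the claim.

Let $P\ge2$. Fix a compact cube $K\subset\Omega$, a compact set $K'$ in its interior, and a sequence $\delta\to0$ with $\omega_K(2\delta)=o(\delta^s)$. Put $L=\lceil\delta^{-1/P}\rceil$, so that $L\delta\to0$. Tile $\mathbb R^P$ by a grid of cubes $c$ of side $\delta$. With $c^*$ the concentric cube of side $3\delta$, let
$$\kappa(c)=\delta^{-2P}\int_c\int_{c^*}I\big(S(y')\ne S(y'')\big)\,dy''dy'.$$
Then $\sum_{c\subset K}\kappa(c)\le4^P\delta^{-P}\omega_K(2\delta)$.

Let $\Sigma_k(y)$ be the shell of cubes at sup-norm grid distance $k$ from the cube containing $y$. Set
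$$E_k(y)=\sum_{c\subset\Sigma_k(y)}\kappa(c),\qquad A_\delta(y)=\frac1L\sum_{k=L}^{2L-1}E_k(y).$$
Each cube contributes for a set of points $y$ of volume at most $(4L\delta)^P$. Hence
$$\int_{K'}A_\delta\le16^PL^{P-1}\omega_K(2\delta)\to0,$$
and along a subsequence $A_\delta\to0$ almost everywhere on $K'$.

Fix such a point $y$ and put $v=S(y)$. We may assume that $y$ is a density point of $\{S=v\}$ and a Lebesgue point of $d-\operatorname{div}F_v$. Let $t_k$ and $t(c)$ be the fractions of $\Sigma_k(y)$ and of $c$ on which $S\ne v$. The shells have comparable volumes, so the average of $t_k$ over $L\le k<2L$ tends to zero. Choose $k$ in this range with $E_k+t_k\to0$.

If $c'$ is equal or adjacent to $c$, then $\kappa(c)\ge(1-t(c))\,t(c')$. For small $\delta$, some cube of the shell has $t(c)\le1/2$, and the neighbours of any such cube have $t(c')\le2E_k\le1/2$. The shell is connected because $P\ge2$. All its cubes therefore satisfy $t(c)\le1/2$, and then $t(c)\le2\kappa(c)$. Thus
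$$\operatorname{vol}(\Sigma_k\cap\{S\ne v\})\le2\delta^PE_k .$$
Take a Lipschitz $\psi$ with values in $[0,1]$, equal to $1$ on the cube enclosed by the shell and to $0$ beyond the shell, with $|\nabla\psi|\le1/\delta$. By Lemma 1,
$$\Big|\int\psi\,(d-\operatorname{div}F_v)\Big|=\Big|\int\langle x-F_v,\nabla\psi\rangle\Big|\le C\delta^{P-1}E_k .$$
Now $\int\psi\ge(L\delta)^P\ge\delta^{P-1}$, and $\psi$ is supported within sup-norm distance $2L\delta$ of $y$. Dividing by $\int\psi$ and passing to the limit gives $d(y)=\operatorname{div}F_v(y)$.

*Statement 2.* Suppose that $\mathrm{df}\{x_a\}\le\mathbb EN_a$ for all signals. For $t\in[0,\infty)^P$, draw a signal $X$ with independent coordinates $X_i\sim\mathcal N(0,e^{2t_i}-1)$, and let $Y=X+W$. Put $k_i(t)=\Pr(a_i(Y)=0)$, a smooth function of $t$.

We have $Y_i\sim\mathcal N(0,e^{2t_i})$ and $\mathbb E[W_i\mid Y]=e^{-2t_i}Y_i$. Differentiating the density of $Y$ gives
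$$\sum_i\partial_ik_i(t)=-\sum_i\mathbb E\big[a_i(Y)(e^{-2t_i}Y_i^2-1)\big]=\mathbb E\big[N_a(Y)-\langle W,x_a(Y)\rangle\big]\ge0 .$$
If $x_a$ is not almost everywhere the identity, some $k_j$ is everywhere positive. The divergence theorem on $[0,T]^P$ then yields, for $T\ge1$,
$$\sum_i\int_{\{t_i=T\}}k_i\ \ge\ \sum_i\int_{\{t_i=0\}}k_i\ \ge\ c>0,\tag{3}$$
with $c$ independent of $T$.

Killing coordinate $i$ incurs a loss $X_i^2$. On the face $t_i=T$ we therefore have, for any $r>0$,
$$k_i\le\Pr(|X_i|\le r)+r^{-2}\,\mathbb ER\{x_a\}(X)\le Cre^{-T}+Cr^{-2}e^{(2-\eta)T}.$$
With $r=e^{(1-\eta/3)T}$, the left side of (3) is at most $CT^{P-1}e^{-\eta T/3}$. This is a contradiction.

Finally, statement 1 forces $d=N_a$ for a subcritical keep-or-kill rule, so the last assertion follows from statement 2. ∎

### Lattice flows

A *flow* is a real function $f$ on the edges $(p,i)$ of $\mathbb Z^P$, oriented from $p$ to $p+e_i$. Its divergence is
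$$\operatorname{div}f(p)=\sum_i[f(p,i)-f(p-e_i,i)].$$
The next lemma spreads out a unit source, even if every edge has value $0$ or $1$.

**Lemma 2.** *Let $f$ be a $[0,1]$-valued flow with $\operatorname{div}f\ge0$ everywhere and $\operatorname{div}f(p)\ge1$. For each integer $L\ge1$, there is a $[0,1]$-valued flow $f'$, differing from $f$ only inside $p+[-L,L]^P$, such that*
$$\|f'-f\|_1\le L,\qquad \operatorname{div}f'=\operatorname{div}f-\mathbf 1_{\{p\}}+\rho,$$
*where $\rho$ is a probability vector on that cube with $\rho\le(8P/L)^P$.*

*Proof.* A step along an edge has room $1-f$ in the positive direction and room $f$ in the negative direction. Call it *open* if its room is at least $1/4$.

Let $U$ be a finite set of vertices and $\partial U$ its edge boundary. Half of the edges of $\partial U$ point into $U$, so the total room of the steps into $U$ is
$$\tfrac12|\partial U|+\sum_U\operatorname{div}f\ge\tfrac12|\partial U|.$$
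At least $|\partial U|/4$ of these steps are therefore open. The Loomis–Whitney inequality gives $|\partial U|\ge2P|U|^{s}$, so the open steps start from at least $|U|^s/4$ distinct vertices.

Let $U_k$ be the set of vertices from which $p$ is reached in at most $k$ open steps. We obtain $|U_{k+1}|\ge|U_k|+|U_k|^s/4$. Hence $|U_{k+1}|^{1/P}\ge|U_k|^{1/P}+1/(8P)$, and $|U_L|\ge(L/8P)^P$.

Send an amount $1/(4|U_L|)$ from each vertex of $U_L$ to $p$ along a shortest open path. No step carries more than $1/4$, so the flow stays in $[0,1]$. This moves a quarter of the unit source uniformly onto $U_L$, at $\ell^1$ cost at most $L/4$. The divergence remains nonnegative. Perform the operation four times, recomputing the open steps each time. ∎

To turn flows into vector fields, define
$$\Gamma=\Big\{\sum_{j<P}t_j(e_j-e_P):\ 0\le t_j<1\Big\},\qquad \Pi(p,i)=p+\Gamma+[0,1)e_i .$$
For each $i$, the vectors $e_1-e_P,\dots,e_{P-1}-e_P,e_i$ form a basis of $\mathbb Z^P$. The prisms $\Pi(p,i)$, $p\in\mathbb Z^P$, thus tile $\mathbb R^P$ and have volume one.

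The *field of mesh $\delta$* associated with a flow $z$ is given by $Z_i=z(p,i)$ on $\delta\Pi(p,i)$. If $\bar\psi(p)$ is the average of a test function $\psi$ over $\delta(p+\Gamma)$, integration along each prism gives
$$\int\langle Z,\nabla\psi\rangle=\delta^{P-1}\sum_{p,i}z(p,i)\big[\bar\psi(p+e_i)-\bar\psi(p)\big]=-\delta^{P-1}\sum_p\bar\psi(p)\operatorname{div}z(p).$$
The patches $p+\Gamma$ are disjoint, so $\operatorname{div}Z=0$ if and only if $\operatorname{div}z=0$. A field of mesh $\delta$ is also a field of mesh $\delta/k$ for each integer $k\ge1$.

**Lemma 3.** *Let $P\ge2$, $m>0$ and $Q=[0,1]^P$. Let $\alpha:Q\to[2m,1-2m]^P$ be Lipschitz, with each $\alpha_i$ nondecreasing in $u_i$. Put $\delta_n=2^{-nP}$ and $\ell_n=\delta_n^s$. There are an integer $n_0$ and divergence-free fields $Z_n$ of mesh $\delta_n$, $n\ge n_0$, supported in $Q$, such that $Z_{n_0}=0$ and*
$$\|Z_n-Z_{n-1}\|_1=O(\ell_n).$$
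*Their $L^1$ limit $Z$ satisfies $\alpha+Z\in\{0,1\}^P$ almost everywhere on $Q$.*

*Proof.* Extend $\alpha$ by composing it with the projection onto $Q$. Constants depend only on $P$, $m$ and $\alpha$, and $n_0$ is taken large enough. Let
$$D_n=\sum_i\int_Q\operatorname{dist}(\alpha_i+Z_{n,i},\{0,1\}).$$
We construct the fields inductively so that
$$Z_n=0\ \text{ outside }[\tfrac74\ell_n,1-\tfrac74\ell_n]^P,\qquad \alpha+Z_n\in[\ell_n,1-\ell_n]^P,\tag{4}$$
and, for $n>n_0$,
$$D_n\le C\ell_n,\qquad\|Z_n-Z_{n-1}\|_1\le2D_{n-1}+C\ell_n.\tag{5}$$
These bounds prove the lemma. The field $Z_{n_0}=0$ satisfies (4), and the inductive step uses only (4).

Write $\delta=\delta_n$, $\ell=\ell_n$, $L=2^n$ and $M=L^P=1/\delta$. Then $\ell=L/M=L^{1-P}$. Let
$$V=\{3L,\dots,M-3L-1\}^P.$$
View $Z_{n-1}$ as a field of mesh $\delta$, with flow $z$. Since $\frac74\ell_{n-1}\ge\frac72\ell$, this flow is supported on edges with both ends in $V$.

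The edges with exactly one end in $V$ form $2P$ *faces*, each with at least $M/2$ edges. Set $\beta(p,i)=\alpha_i(\delta p)+c_i^-$ if $p_i<M/2$, and $\beta(p,i)=\alpha_i(\delta p)+c_i^+$ otherwise. Choose $-2\delta\le c_i^-\le0\le c_i^+\le2\delta$ so that $\beta$ has an integer sum over each face. Then
$$m\le\beta\le1-m,\qquad 0\le\gamma:=\operatorname{div}\beta\le CL^{-P},$$
and $|\beta(p,i)-\alpha_i|\le C\delta$ on $\delta\Pi(p,i)$. By (4), the flow $b=\beta+z$ takes values in $[0,1]$. Its divergence is $\gamma$.

*Step 1: rounding.* Cut $V$ into cubic blocks $B_1,\dots,B_J$ of side $L$, with consecutive blocks adjacent. List the vertices of $V$ block by block. List the edges of each face so that consecutive edges have neighbouring outer ends.

We control partial sums along these lists by an auxiliary network, a device used in [12]. Start from the edges meeting $V$, carrying $b$. Give each $p\in V$ a twin $p'$ and an arc $p'\to p$ carrying $\gamma(p)$. Chain the twins in the order of their list, and do the same with the outer ends of each face. Join the last node of each chain to a common root.

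There is a unique extension to a circulation, and its chain arcs carry the partial sums, up to sign. By total unimodularity of incidence matrices [13], every circulation is the mean of a random integer circulation whose value on each arc is the floor or the ceiling of the original value. On a lattice edge, the expected absolute change is $2b(1-b)\le 2\operatorname{dist}(b,\{0,1\})$.

We can therefore choose values $f\in\{0,1\}$ on the edges meeting $V$ with the following properties.

- Summing over these edges, $\sum|f-b|\le2\sum\operatorname{dist}(b,\{0,1\})$.
- On $V$, $q:=\operatorname{div}f\in\{0,1\}$, and the partial sums of $q-\gamma$ lie in $(-1,1)$.
- On each face, the partial sums of $\xi:=f-\beta$ lie in $(-1,1)$, and the total is zero.

The last property also gives $\sum_V(q-\gamma)=0$.

*Step 2: matching the boundary.* Put $f=\beta$ on all other edges, and let $T=\lceil1/m\rceil$. Consider the upper face in direction $i$, with edges $(p,i)$ and errors $\xi(p)$. For $1\le j<T$, add $(1-j/T)\xi(p)$ to the edge $(p+je_i,i)$. Its new value is
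$$(1-j/T)f(p,i)+(j/T)\beta(p,i)+O(\delta),$$
which lies in $[0,1]$ because the convex combination lies in $[m/T,1-m/T]$.

At $p+je_i$, for $1\le j\le T$, the divergence of $f-\beta$ is now $-\xi(p)/T$. Cancel it within each of these $T$ layers by sending the partial sums of $\xi/T$ along the list of the face. This changes the edges of the layer by less than $1/T\le m$. Treat the lower faces symmetrically. Different faces use disjoint sets of edges.

At $\ell^1$ cost $O(M^{P-1})$, we have obtained a $[0,1]$-valued flow $f$ with divergence $q$ on $V$ and $\gamma$ elsewhere.

*Step 3: spreading the sources.* A block $B_j$ contains at most $\sum_{B_j}\gamma+2\le C$ vertices with $q=1$. Apply Lemma 2 to all such vertices in turn. The resulting flow $f'$ takes values in $[0,1]$ and satisfies
$$\|f'-f\|_1\le CL(M/L)^P=C\ell M^P,\qquad \operatorname{div}(f'-\beta)=\sum_j(\rho_j-\gamma\mathbf 1_{B_j}).$$
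Here $0\le\rho_j\le CL^{-P}$, the mass of $\rho_j$ is $\sum_{B_j}q$, and its support lies in the tripled block $B_j^*$.

*Step 4: restoring the divergence.* Let $\tau_j$ be the sum of $q-\gamma$ over $B_1\cup\dots\cup B_j$, so that $|\tau_j|<1$ and $\tau_0=\tau_J=0$. Let $\mu_j$ be the uniform probability on $B_j$, with $\mu_0=0$. The functions
$$r_j=\rho_j-\gamma\mathbf 1_{B_j}-\tau_j\mu_j+\tau_{j-1}\mu_{j-1}$$
add up to $\operatorname{div}(f'-\beta)$. Each is supported in $B_j^*$, has sum zero, and is bounded by $CL^{-P}$.

A function $r$ with sum zero on a lattice cube of side $3L$ is the divergence of a flow in that cube bounded by $6L\|r\|_\infty$. Indeed, let $r^{(i)}$ be its average over the first $i$ coordinates, and take the partial sums of $r^{(i-1)}-r^{(i)}$ in direction $i$. Since the $B_j^*$ have bounded overlap, we obtain a flow $w$ with
$$\operatorname{div}w=\operatorname{div}(f'-\beta),\qquad\|w\|_\infty\le CL^{1-P}=C\ell .$$
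Define $Z_n$ as the field of mesh $\delta$ associated with the divergence-free flow
$$z'=(1-\varepsilon)(f'-\beta-w),\qquad\varepsilon=C_1\ell .$$
Then $\beta+z'=(1-\varepsilon)f'+\varepsilon\beta-(1-\varepsilon)w$ lies in $[2\ell,1-2\ell]$ for a sufficiently large constant $C_1$. Also, $z'$ is supported in $\{2L,\dots,M-2L-1\}^P$. Since $\delta=o(\ell)$, this proves (4).

Finally, $\|\beta+z'-f\|_1\le C\ell M^P$. On the edges meeting $V$ we have $f\in\{0,1\}$, and in each direction their prisms cover $Q$ up to volume $C\ell$. This gives the first bound in (5). The second follows from $z'-z=(\beta+z'-f)+(f-b)$ and the costs in Steps 1 and 2. ∎

### Proof of Theorem 2

In the coordinates $u$, the restriction of $\pi$ to a cell $Q$ satisfies the hypotheses of Lemma 3 after a translation and dilation. Let $Z^Q$ be the resulting field, and set $a=\pi+\sum_QZ^Q$. After a change on a null set, $a$ is a keep-or-kill rule.

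Each $Z^Q$ is divergence-free with compact support. Testing against a function equal to $u_i$ near $Q$ gives $\int Z^Q_i\,du=0$, which is statement 2.

The sum defining $a$ is locally finite, so $\operatorname{div}_ua=\operatorname{div}_u\pi=g$. Let $\psi$ be a test function supported in an open orthant, and put $\tilde\psi=\psi\,e^{u_1+\dots+u_P}$. Then
$$\int\langle x_a,\nabla_y\psi\rangle\,dy=\int\big(\langle a,\nabla_u\tilde\psi\rangle-N_a\tilde\psi\big)\,du=-\int(g+N_a)\psi\,dy .$$
For a general test function, multiply by $\prod_i\chi(y_i/\epsilon)$, where $\chi$ is smooth, vanishes near $0$ and equals $1$ outside $[-1,1]$. As $|x_a(y)_i|\le|y_i|$, the additional terms are bounded and supported on a set of volume $O(\epsilon)$. Thus $\operatorname{div}x_a=N_a+g$ on all of $\mathbb R^P$, and Lemma 1 gives statement 1.

For statement 3, fix a cell and let $\Delta_n=Z_n-Z_{n-1}$. A prism has volume $\delta_n^P$ and perimeter $O(\delta_n^{P-1})$. Hence $\Delta_n$ has $L^1$ norm $O(\delta_n^s)$ and total variation $O(\delta_n^{s-1})$. Both bounds persist in the coordinates $y$, since the change of variables is a diffeomorphism near the cell. For $\|v\|_\infty\le\delta$,
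$$\|Z^Q(\cdot+v)-Z^Q\|_{L^1(dy)}\le C\sum_n\delta_n^s\min(1,\delta/\delta_n)\le C\delta^s,$$
because $0<s<1$. A small neighbourhood of $K$ meets finitely many cells, and $\pi$ is locally Lipschitz. Statement 3 follows. ∎

### Proof of the corollary

Take $\pi_i(y)=\Pr(|\lambda+h\zeta|\le|y_i|)$. Then
$$y_i\partial_i\pi_i=|y_i|\big[\varphi_h(y_i+\lambda)+\varphi_h(y_i-\lambda)\big].$$
For any tiling, Theorem 2 gives the unbiasedness and the bound on $\omega_K$. It remains to choose the tiling.

Let $H_i(y)=I(|y_i|\ge\lambda)$, and let $G$ be either of the functions
$$\big[2y_i(y_i-(x_0)_i)-y_i^2\big]\varphi(y-x_0),\qquad(1+y_i^2)(1-2H_i(y))\,\varphi(y-x_0).$$
Enumerate as $Q_1,Q_2,\dots$ the unit cells, in all orthants, whose vertices in the coordinates $u$ lie in $(\log\lambda+\mathbb Z)^P$. In the interior of $Q_j$, the function $G(y)\prod_k|y_k|$ is Lipschitz in $u$, uniformly in $i$ and $x_0$. Subdivide $Q_j$ so that its oscillation on the interior of each piece is at most $2^{-j}h^2$. Statement 2 of Theorem 2 then gives
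$$\Big|\int(a_i-\pi_i)\,G\,dy\Big|\le h^2\qquad\text{for all }i\text{ and }x_0.\tag{6}$$

Write $\theta=(x_0)_i$. The loss in coordinate $i$ is $\theta^2+a_i[2y_i(y_i-\theta)-y_i^2]$. By (6), its mean is within $h^2$ of $\mathbb E\,r(|\lambda+h\zeta|)$, where
$$r(t)=1+\int_{-t}^t\big[v^2-2v(v-\theta)\big]\varphi(v-\theta)\,dv$$
is the scalar risk of hard thresholding at $t$. We have $r'(0)=0$ and $|r''(t)|\le C(1+t^2)$, uniformly in $\theta$. Taylor's formula for $t\mapsto r(|t|)$ yields $|\mathbb E\,r(|\lambda+h\zeta|)-r(\lambda)|\le Ch^2$. This proves statement 1.

Next, $|t-H_i|=H_i+t(1-2H_i)$ for $t\in[0,1]$. Using (6) with the second choice of $G$,
$$\mathbb E\big[(1+Y_i^2)|a_i-H_i|\big]\le h^2+\int(1+v^2)\Pr\big(h|\zeta|\ge\big||v|-\lambda\big|\big)\,dv\le Ch.\tag{7}$$
This proves statement 2.

By (7), replacing $a$ with $H$ in $\mathrm{SCORE}^\star$ changes it by at most $CPh$ in $L^1$. The result is a sum of $P$ independent variables, each of variance at most $C/h$. Since $\mathrm{SCORE}^\star$ has mean $R\{x_a\}$, statement 3 follows. ∎
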